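# Minimizing sums of strictly submodular functions on lattices by network flows, with application to valued constraint satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of minimizing a sum of $m$ submodular functions of bounded arity on a fixed finite lattice, which need not be distributive or modular. Suppose that the submodular inequality holds with relative margin $\eta>0$ on the incomparable values of every variable. We show that an exact minimizer can then be found by $\eta^{-2}$ times polylogarithmically many minimum cost circulation computations in networks of size $O(m)$. The same holds with any commutative idempotent binary fractional polymorphism in place of the lattice operations.

We also show that every language on the tractable side of the Thapper–Živný dichotomy is a limit of languages to which this algorithm applies with constant $\eta$. Hence, for each domain and each list of arities, every finite-valued language outside an algebraic hypersurface is either NP-hard or solvable in almost-linear time for polynomially bounded weights. The case of zero margin remains open.

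**Keywords:** submodular function, lattices, network flows, valued constraint satisfaction, almost-linear time.

**AMS subject classification:** 90C27, 68Q25, 90C35.

## 1 Introduction

Submodularity on lattices, or supermodularity if one prefers to maximize, is a basic source of tractability in constraint optimization. The first algorithms for arbitrary lattices were based on network flows. Cohen, Cooper, Jeavons and Krokhin [6] reduced 2-monotone predicates to the minimum cut problem, and Krokhin and Larose [17] did the same for all supermodular predicates on diamonds. Both reductions rely on an explicit description of the constraints.

The question of polynomial-time solvability has since been settled. The basic linear programming relaxation is exact for submodular constraints on every finite lattice [16]. There are tractable languages that do not come from lattices [12, 15], but the same relaxation solves every finite-valued language that is not NP-hard [20]. However, the bounds for general linear programming are worse than quadratic [7], whereas network flow problems can be solved in almost-linear time [4]. Flows are known to suffice for sums of submodular *set* functions of bounded arity [2]. It is natural to ask whether they suffice on every lattice, and for every tractable language.

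We give a positive answer under a strictness assumption, without any description of the constraints. The assumption concerns only incomparable values of a variable. It gives no margin between the best and the second best solution, and on a chain it holds automatically. We also show that it can be achieved by an arbitrarily small perturbation of any tractable language. We have not been able to remove it.

The main idea is as follows. Strictness yields an optimal dual solution in which the nearly tight values of each variable form a chain. We guess these chains, enforce the dual constraints inside them exactly by flows, and enforce all other dual constraints only roughly. This is enough to halve the total weight of the wrong guesses.

## 2 Strict submodularity and lattices

In this section we describe the problem and state our result for lattices. Let $\mathcal L=(D,\sqcap,\sqcup)$ be a finite lattice. Operations act on tuples component-wise.

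**Definition 2.1** *The* defect *of $f:D^s\to\mathbb R$ on a pair of tuples is*
$$\Delta f(\mathbf x,\mathbf y)=f(\mathbf x)+f(\mathbf y)-f(\mathbf x\sqcap\mathbf y)-f(\mathbf x\sqcup\mathbf y).$$
*The function $f$ is* submodular *if $\Delta f\ge0$. It is* strict *if, in addition, $\Delta f(\mathbf x,\mathbf y)>0$ whenever $x_i$ and $y_i$ are incomparable for some $i$.*

This is weaker than the usual strict submodularity, which requires a positive defect on every incomparable pair of *tuples*.

Fix a bound $k$ on the arity, and consider the following problem.

INSTANCE: A set $V$ of variables and a function
$$F(\mathbf x)=\sum_{v\in V}f_v(x_v)+\sum_{e\in\mathcal E}f_e(\mathbf x_e),$$
where all terms are integer-valued submodular functions given by tables, and each $\mathbf x_e$ lists between $2$ and $k$ distinct variables.

GOAL: Find $\mathbf x\in D^V$ attaining $\mathrm{opt}=\min F$.

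We write $m=|V|+|\mathcal E|$, and $v\in e$ if $v$ occurs in $\mathbf x_e$. Let $U\ge1$ bound the absolute values in the tables. Put
$$w_e=\max f_e-\min f_e,\qquad w_v=\sum_{e\ni v}w_e .$$

**Definition 2.2** *Let $0<\eta\le1$. An instance is* $\eta$-strict *if, for every variable $v$ and all incomparable $a,b\in D$,*
$$\Delta f_v(a,b)+\sum_{e\ni v}\min\{\Delta f_e(\mathbf x,\mathbf y)\mid x_v=a,\ y_v=b\}\ \ge\ \eta\,w_v .$$

The margin may therefore come from any of the terms containing $v$.

**Example 2.3** Let $\theta(a)$ be the number of elements incomparable with $a$. Then $\theta(a)=|D|+1-|{\downarrow}a|-|{\uparrow}a|$, where ${\downarrow}a$ and ${\uparrow}a$ are the principal ideal and filter of $a$.

If $a,b$ are incomparable, then ${\downarrow}(a\sqcap b)={\downarrow}a\cap{\downarrow}b$, while ${\downarrow}(a\sqcup b)$ properly contains ${\downarrow}a\cup{\downarrow}b$. Together with the dual statement, this gives $\Delta\theta(a,b)\ge2$. Hence any instance becomes $\eta$-strict after adding $\frac\eta2\sum_v w_v\theta(x_v)$ and clearing denominators. $\square$

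Throughout, $\eta$ is a rational number given with the instance, and $N=2mU/\eta$.

**Theorem 2.4** *For any fixed finite lattice and any fixed $k$, the $\eta$-strict instances can be solved exactly in deterministic time $\eta^{-2}m^{1+o(1)}\log^{O(1)}N$.*

The closest earlier result is that of Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [2], who treat the two-element lattice with polylogarithmically many maximum flows.

For non-distributive lattices, polynomial algorithms in the oracle model are known for lattices built from distributive ones by Mal'tsev products and homomorphic images [17], for diamonds [10] (following [18]), and for products of modular lattices [19]. Hamada and Hirai [11] use convex optimization on CAT(0) spaces in the modular case. None of these results needs strictness, and none gives an almost-linear bound.

## 3 Valued constraint satisfaction

A (finite-valued) *language* is a finite set $\Gamma$ of rational-valued functions on powers of a finite set $D$. In the problem VCSP($\Gamma$), one minimizes a sum of functions from $\Gamma$, applied to tuples of variables and multiplied by positive integer weights.

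**Definition 3.1** *Let $\omega$ be a probability distribution on commutative idempotent operations $g:D^2\to D$. Put*
$$\Delta f(\mathbf x,\mathbf y)=f(\mathbf x)+f(\mathbf y)-2\,\mathbb E_{g\sim\omega}f(g(\mathbf x,\mathbf y)).$$
*A function $f$ is* $\omega$-convex *if $\Delta f\ge0$. Elements $a,b\in D$ are* compatible *if $a=b$, or if $g(a,b)$ equals each of $a$ and $b$ with probability $1/2$. A* clique *is a non-empty set of pairwise compatible elements.*

If all functions in $\Gamma$ are $\omega$-convex, then $\omega$ is called a *fractional polymorphism* of $\Gamma$. When $\omega$ is uniform on $\{\sqcap,\sqcup\}$, convexity is submodularity and the cliques are the chains.

For general $\omega$, we define instances, strict functions and $\eta$-strict instances as in Section 2, reading "$\omega$-convex" for "submodular" and "incompatible" for "incomparable".

A language is a *core* if every distribution on maps $\pi:D\to D$ satisfying
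$$\mathbb E f(\pi(\mathbf x))\le f(\mathbf x)\quad\text{for all }f\in\Gamma\text{ and all }\mathbf x \tag{1}$$
is supported on injective maps.

**Theorem 3.2 ([20])** *If $\Gamma$ is a core, then either $\Gamma$ has a fractional polymorphism $\omega$ as in Definition 3.1, in which case* VCSP($\Gamma$) *is tractable, or* VCSP($\Gamma$) *is NP-hard.*

Flow algorithms are known for some particular languages that do not come from lattices, such as the basic $k$-submodular functions of [13]. Our main result applies to every $\omega$.

**Theorem 3.3** *Fix $D$, $\omega$ and $k$. An $\eta$-strict instance can be solved exactly by $O(\eta^{-2}\log^3N)$ minimum cost circulation computations. The networks have $O(m)$ arcs and integer capacities and costs of absolute value $N^{O(1)}$. The remaining work is $m\log^{O(1)}N$ per computation.*

Each such computation takes deterministic time $m^{1+o(1)}\log^{O(1)}N$ by [4], so Theorem 2.4 is a special case.

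Say that VCSP($\Gamma$) is solvable in *almost-linear time* if instances with $m$ variables and constraints, and with weights at most $W$, can be solved in time $m^{1+o(1)}\log^{O(1)}(2W)$.

**Corollary 3.4** *If all functions in $\Gamma$ are strict with respect to the same $\omega$, then* VCSP($\Gamma$) *is solvable in almost-linear time.*

**Proof:** Identifying arguments preserves strictness and produces finitely many functions. Their defects on pairs with an incompatible coordinate are bounded away from zero, and their ranges are bounded. So all instances are $\eta$-strict for some $\eta>0$ depending only on $\Gamma$. $\square$

The next theorem extends Example 2.3 to every tractable core.

**Theorem 3.5** *Let $\Gamma$ be a core having a fractional polymorphism as in Definition 3.1. Then $\Gamma$ has such a fractional polymorphism $\omega$ for which some unary function $\theta:D\to\mathbb Q$ is strict.*

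Once $D$ and the arities are fixed, a language is a rational point of a space $\mathbb R^M$ whose coordinates are the table entries.

**Theorem 3.6** *For every finite domain and every finite list of arities, there is a non-zero polynomial $P$ on $\mathbb R^M$ with the following property. If $P(\Gamma)\ne0$, then* VCSP($\Gamma$) *is either NP-hard or solvable in almost-linear time.*

Every lattice $\mathcal L$ contributes a non-empty open set of languages to the second alternative. Indeed, Example 2.3 applied to $\mathcal L^s$ gives a function with positive defect on all incomparable pairs of tuples. On the other hand, many natural functions are not strict, for example the rank function of a diamond.

## 4 Strict instances and network flows

In this section we prove Theorem 3.3. Let $d=|D|\ge2$. After discarding constant terms and treating isolated variables separately, we may assume that every term has minimum $0$ and that $w_e,w_v\ge1$. The letter $t$ ranges over all terms, that is, over $V\cup\mathcal E$. Put $\gamma=\eta/(2k)$.

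### 4.1 The structure of optimal dual solutions

Fix an operation $g_0$ in the support of $\omega$. For distinct compatible $a,b$, draw an *arc* $a\to b$ if $g_0(a,b)=b$. The following lemma adapts a known argument for tournament pairs [5, 16].

**Lemma 4.1** *There is a linear order on $D$ such that every $\omega$-convex function, restricted to a product of cliques, is submodular with respect to this order.*

**Proof:** Since the operations are idempotent, fixing arguments preserves convexity. So first let $f$ be binary, and let $a\to b$ and $c\to c'$ be arcs.

Let $p>0$ be the probability that $g(a,b)=b$ and $g(c,c')=c'$. Applied to $(a,c')$ and $(b,c)$, the operation $g$ gives each of $(a,c)$ and $(b,c')$ with probability $p$, and each of the original tuples with probability $1/2-p$. Hence
$$f(a,c)+f(b,c')-f(a,c')-f(b,c)\le0. \tag{2}$$

As $a\to b$ runs through a directed cycle, the left-hand sides sum to zero. So (2) is an equality if either arc lies on a directed cycle.

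Choose a linear order in which every arc not on a directed cycle goes upwards. Then (2) holds for all compatible pairs $a<b$ and $c<c'$. On a product of chains, these inequalities for all pairs of coordinates imply submodularity [21]. $\square$

For the rest of this section, cliques are regarded as chains in this order.

A feasible solution $\mu$ of the basic relaxation consists of a distribution $\mu_t$ on the tuples of each term $t$, such that the marginal of $\mu_e$ at $v$ is $\mu_v$ whenever $v\in e$. Its value is $\mathrm{val}(\mu)=\sum_t\mathbb E_{\mu_t}f_t$.

**Lemma 4.2** *For every feasible solution $\mu$ of an $\eta$-strict instance, there are cliques $K_v$ such that*
$$\mathrm{val}(\mu)\ \ge\ \mathrm{opt}+\gamma\sum_v w_v\,\mu_v(D\setminus K_v).$$

**Proof:** Let $\mu^0=\mu$. Let $\mu_t^{j+1}$ be the distribution of $g(\mathbf x,\mathbf y)$, where $g\sim\omega$ and $\mathbf x,\mathbf y\sim\mu^j_t$ are independent. Every $\mu^j$ is feasible.

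Let $c^j_v$ be the probability that two independent samples from $\mu_v^j$ are incompatible. Each term contains at most $k$ variables, so Definition 2.2 gives
$$\mathrm{val}(\mu^j)-\mathrm{val}(\mu^{j+1})=\frac12\sum_t\mathbb E\,\Delta f_t(\mathbf x,\mathbf y)\ \ge\ \gamma\sum_v w_vc^j_v. \tag{3}$$
In particular, $\sum_jc_v^j$ is finite.

Conditioned on two samples being compatible, their image under $g$ is distributed as the first sample. So the total variation distance between $\mu_v^j$ and $\mu_v^{j+1}$ is at most $c_v^j$.

Let $\nu$ be a limit point of the sequence $\mu^j$, and let $K_v$ be the support of $\nu_v$. Since $c_v^j\to0$, the set $K_v$ is a clique. Also $\mu_v(D\setminus K_v)\le\sum_jc_v^j$. By (3), it remains to show that $\mathrm{val}(\nu)\ge\mathrm{opt}$.

Choose $s$ uniformly in $(0,1)$, and let $x_v$ be the $s$-quantile of $\nu_v$. Among all distributions with given marginals on a product of chains, this *quantile coupling* minimizes the expectation of any submodular function. To see this, take a minimizer maximizing the expected square of the sum of the ranks of the coordinates. Its support is a chain, since otherwise mass could be moved from an incomparable pair to its meet and join. Thus Lemma 4.1 gives $\mathrm{val}(\nu)\ge\mathbb EF(\mathbf x)\ge\mathrm{opt}$. $\square$

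A *dual point* is a family $z$ of functions $z_{t,v}:D\to\mathbb R$, one for each term $t$ and each $v\in t$, such that $y_v=\sum_{t\ni v}z_{t,v}(a)$ does not depend on $a$. Define its value and its *residuals* by
$$Y(z)=\sum_vy_v,\qquad r_t(\mathbf x)=f_t(\mathbf x)-\sum_{v\in t}z_{t,v}(x_v).$$
For every assignment $\mathbf x$,
$$F(\mathbf x)=Y(z)+\sum_tr_t(\mathbf x_t). \tag{4}$$

The numbers $y_v$ and $z_{e,v}(a)$, $e\in\mathcal E$, can be chosen freely, and they determine the dual point. In these coordinates, $r_v(a)=f_v(a)+\sum_{e\ni v}z_{e,v}(a)-y_v$.

**Proposition 4.3** *An $\eta$-strict instance has a dual point $z^*$ such that*

1. *$Y(z^*)=\mathrm{opt}$ and all residuals are non-negative;*
2. *$r_v(a)+r_v(b)\ge\gamma w_v$ for all $v$ and all incompatible $a,b$;*
3. *$|z^*_{t,v}(a)|\le4w_t$ for all $t,v,a$.*

**Proof:** Maximize $Y$ subject to non-negativity of the residuals and condition 2. The dual linear program minimizes
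$$\mathrm{val}(\mu)-\gamma\sum_vw_v\sum_{\{a,b\}}s_{v,ab}.$$
Here $\mu$ is feasible, $\{a,b\}$ ranges over the incompatible pairs, $s\ge0$, and $\sum_bs_{v,ab}\le\mu_v(a)$.

Every incompatible pair has an element outside the clique $K_v$ of Lemma 4.2. So $\sum_{\{a,b\}}s_{v,ab}\le\mu_v(D\setminus K_v)$, and the minimum is at least $\mathrm{opt}$. By (4), it is at most $\mathrm{opt}$. This gives conditions 1 and 2.

Keeping the $y_v$ fixed, increase the numbers $z_{e,v}(a)$ as far as $r_e\ge0$ allows. Both conditions are preserved. Now, for every $v\in e$ and every $a$, some zero of $r_e$ has value $a$ at $v$. Changing that coordinate to $b$ shows that $z_{e,v}(b)-z_{e,v}(a)\le w_e$.

For each $e$, pick a zero $\mathbf x$ of $r_e$. Add constants with sum zero to the functions $z_{e,v}$, $v\in e$, so that the numbers $z_{e,v}(x_v)$ become equal. Add the same constants to the corresponding $y_v$. This changes neither $Y$ nor the residuals.

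The numbers $z_{e,v}(x_v)$ now lie in $[0,w_e]$, so $|z_{e,v}|\le2w_e$. By (4), $\min r_v=0$, and hence $|y_v|\le2w_v$. Therefore $|z_{v,v}|\le4w_v$. $\square$

### 4.2 Dual constraints inside cliques

Let $C=(C_v)_{v\in V}$ be a family of cliques. Writing $C_v=\{a_0<a_1<\dots\}$, define the *increments* of a dual point by
$$\zeta_{t,v,0}=z_{t,v}(a_0),\qquad \zeta_{t,v,i}=z_{t,v}(a_i)-z_{t,v}(a_{i-1})\quad(i\ge1).$$

**Definition 4.4** *The polytope $Q(C)$ consists of the dual points such that*

- *$r_t(\mathbf x)\ge0$ for all $t$ and all $\mathbf x\in\prod_{v\in t}C_v$;*
- *$|\zeta_{t,v,i}|\le8w_t$ for all $t,v,i$;*
- *$|z_{e,v}(a)|\le4w_e$ for all $e\in\mathcal E$, $v\in e$ and $a\notin C_v$.*

Whatever $C$ is, $Q(C)$ contains both $0$ and $z^*$. On $Q(C)$ we have $|z_{e,v}|\le8dw_e$ and $|y_v|\le16w_v$, and therefore
$$|z_{t,v}(a)|\le16\,d\,w_t\quad\text{for all }t,v,a. \tag{5}$$

Linear optimization over $Q(C)$ is a submodular flow problem. We solve it by repeatedly approximating the residuals by cut functions. The approximation comes from [9], and its iterative use from [2].

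**Lemma 4.5** *A linear function with coefficients of absolute value $N^{O(1)}$ can be maximized over $Q(C)$, within any prescribed additive error $N^{-O(1)}$, by $O(\log N)$ circulation computations of the kind described in Theorem 3.3.*

**Proof:** We may round the coefficients to $O(\log N)$ bits. The coordinates $z_{e,v}(a)$ with $e\in\mathcal E$ and $a\notin C_v$ are subject only to their own bounds, so they can be optimized separately. It remains to maximize a linear function $c\cdot\zeta$ subject to the first two conditions of Definition 4.4 and
$$\sum_{t\ni v}\zeta_{t,v,i}=0\qquad(v\in V,\ i\ge1).$$
We start from $\zeta=0$ and improve it repeatedly.

Call the triples $(t,v,i)$, together with one extra element $(t,*)$, the *ports* of $t$. A term has at most $h=kd+1$ ports. For $\mathbf x\in\prod_{v\in t}C_v$, let
$$S_{\mathbf x}=\{(t,v,i)\mid a_i\le x_v\},\qquad r(S_{\mathbf x})=r_t(\mathbf x).$$
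Let $\mathcal S_t$ consist of these sets, the empty set and the set of all ports of $t$, and put $r=0$ on the last two. The family $\mathcal S_t$ is closed under union and intersection. The function $r$ is non-negative on it, and submodular by Lemma 4.1. For distinct ports $p,q$ of $t$, put
$$\rho(p,q)=\min\{r(S)\mid S\in\mathcal S_t,\ p\in S,\ q\notin S\},$$
where $\min\emptyset=\infty$.

*Construction.* The vertices of the network are the ports, a hub $(v,i)$ for each $v$ and each $i\ge1$, and a root.

- A port $p=(t,v,i)$ is joined in both directions to the hub $(v,i)$ if $i\ge1$, and to the root if $i=0$. The net flow $\chi(p)$ towards $p$ represents the change of $\zeta_p$. It earns profit $c_p\chi(p)$, and the capacities express $|\zeta_p+\chi(p)|\le8w_t$.
- A port $(t,*)$ is joined in both directions to the root, with infinite capacities and zero profit. Again $\chi$ denotes the net flow towards the port.
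- For distinct ports $p,q$ of one term, there is an arc from $p$ to $q$ with capacity $\rho(p,q)/h^2$ and zero profit.

In any circulation, each $S\in\mathcal S_t$ satisfies
$$\chi(S)\le h^{-2}\sum_{p\in S,\,q\notin S}\rho(p,q)\le r(S).$$
Hence $\zeta+\chi$ is feasible.

Conversely, let $\zeta+\chi^\circ$ be optimal. Define $\chi^\circ(t,*)$ so that $\chi^\circ$ sums to zero over the ports of $t$. We claim that every non-empty proper subset $A$ of these ports satisfies
$$\chi^\circ(A)\le\sum_{p\in A,\,q\notin A}\rho(p,q).$$
Assume that the right-hand side is finite, and let $S_{pq}$ attain $\rho(p,q)$. Then $A=\bigcup_{p\in A}\bigcap_{q\notin A}S_{pq}$ belongs to $\mathcal S_t$. Non-negativity and submodularity give $\chi^\circ(A)\le r(A)\le\sum r(S_{pq})$, as claimed.

By the max-flow min-cut theorem, $\chi^\circ/h^2$ therefore extends to a circulation. So a most profitable circulation closes at least a fraction $h^{-2}$ of the gap to the optimum.

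To keep the numbers short, round the capacities down to multiples of a negative power of two $\delta=N^{-O(1)}$. Replace infinite capacities by a sufficiently large number $N^{O(1)}$. Decomposition into simple cycles shows that rounding loses at most $\delta\|c\|_1$ per arc. By integrality of optimal circulations, $\zeta$ remains a multiple of $\delta$. The initial gap is $N^{O(1)}$, so $O(\log N)$ iterations suffice when $\delta$ is small enough. $\square$

### 4.3 Finding the right cliques

Fix an optimal assignment $\mathbf x^*$, which is used only in the analysis. Define
$$\mathrm{err}(C)=\sum\{w_v\mid x^*_v\notin C_v\}.$$

We need the regret bound for multiplicative weights (see [1]). Let vectors $s^1,\dots,s^T\in[-B,B]^J$ be revealed one at a time. The method computes from $s^1,\dots,s^{l-1}$ a distribution $p^l$ on $J$ such that, for a suitable $T=O(B^2\varepsilon^{-2}\log|J|)$,
$$\frac1T\sum_l\langle p^l,s^l\rangle\ \le\ \min_{j\in J}\frac1T\sum_ls^l_j+\frac\varepsilon2. \tag{6}$$
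The vector $s^l$ may depend on $p^l$.

**Lemma 4.6** *Given cliques $C$ and a number $R\ge1$ with $\mathrm{err}(C)\le R$, one can find cliques $C'$ with $\mathrm{err}(C')\le R/2$ by $O(\eta^{-2}\log^2N)$ circulation computations.*

**Proof:** Let $s_j(z)$, $j\in J$, be the following $O(m)$ affine functions of a dual point:

- the zero function;
- $r_t(\mathbf x)/w_t$, for every term $t$ and every tuple $\mathbf x$ over $D$;
- $(r_v(a)+r_v(b))/w_v-\gamma$, for every $v$ and all incompatible $a,b$.

All of them are non-negative at $z^*$. Omit those involving a residual $r_v(a)$ with $f_v(a)>33dw_v$. By (5), the omitted functions are non-negative throughout $Q(C)$, and the others are bounded on $Q(C)$ by a constant $B$.

Put $\varepsilon=\gamma/32$ and run multiplicative weights. In round $l$, use Lemma 4.5 to find $z^l\in Q(C)$ maximizing
$$\frac{Y(z)}{4R}+\sum_jp^l_j\,s_j(z)$$
within $\varepsilon/2$, and reveal $s^l=(s_j(z^l))_j$. It suffices to compute $p^l$ to $O(\log N)$ bits. There are $O(\eta^{-2}\log N)$ rounds.

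Since $z^*\in Q(C)$, each maximum is at least $\mathrm{opt}/(4R)$. Let $z\in Q(C)$ be the average of the points $z^l$, and let $\tau=-\min_js_j(z)\ge0$. By (6),
$$\frac{Y(z)}{4R}-\tau\ \ge\ \frac{\mathrm{opt}}{4R}-\varepsilon .$$
Hence, by (4), the residuals of $z$ satisfy
$$\sum_tr_t(\mathbf x^*_t)\le4R(\varepsilon-\tau). \tag{7}$$

Each summand is at least $-\tau w_t$. Since $z\in Q(C)$, it can be negative only if $t$ contains a variable $v$ with $x^*_v\notin C_v$. The total weight of such terms is at most $2\,\mathrm{err}(C)\le2R$. So the positive summands in (7) add up to at most
$$4R(\varepsilon-\tau)+2R\tau=4R\varepsilon-2R\tau .$$
It follows that $\tau\le2\varepsilon$, and that the positive summands add up to at most $4R\varepsilon$.

Define
$$C'_v=\{a\in D\mid r_v(a)<\gamma w_v/4\},$$
taking any singleton instead if this set is empty. For incompatible $a,b$, we have $r_v(a)+r_v(b)\ge(\gamma-\tau)w_v\ge\gamma w_v/2$. So $C_v'$ is a clique.

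A variable with $x_v^*\notin C'_v$ contributes at least $\gamma w_v/4$ to the positive summands in (7). Therefore $\mathrm{err}(C')\le16R\varepsilon/\gamma=R/2$. $\square$

**Proof:** (of Theorem 3.3). Start with arbitrary singletons and $R=\sum_vw_v$. Apply Lemma 4.6 and halve $R$, until $R<1$. This takes $O(\log N)$ phases, and the final cliques satisfy $x_v^*\in C_v$ for all $v$.

Put $\delta=1/(2km)$. By Lemma 4.5, find $z\in Q(C)$ with $Y(z)\ge\mathrm{opt}-\delta$. By (4), $Y(z)\le\mathrm{opt}$ and $r_t(\mathbf x_t^*)\le\delta$ for every $t$.

Let $Z_t$ be the closure, under component-wise minimum, of
$$\Big\{\mathbf x\in\prod_{v\in t}C_v\ \Big|\ r_t(\mathbf x)\le\delta\Big\}.$$
Each element of $Z_t$ is the minimum of at most $k$ tuples from this set. Since $r_t$ is non-negative and submodular on the product of cliques, $r_t\le k\delta$ on $Z_t$.

The constraints $\mathbf x_t\in Z_t$ are closed under minimum and are satisfied by $\mathbf x^*$. So a solution $\mathbf x$ can be found in $O(m)$ steps, by establishing arc consistency and taking the least remaining value of each variable [14]. By (4), $F(\mathbf x)\le\mathrm{opt}+km\delta<\mathrm{opt}+1$. As $F$ is integer-valued, $\mathbf x$ is optimal. $\square$

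## 5 Strict languages are dense

### 5.1 Constructing a strict unary function

In this subsection we prove Theorem 3.5. Let $\omega_0$ be the given fractional polymorphism, which we may take to be rational. Here "convex" means $\omega_0$-convex. Convexity is preserved by non-negative combinations, by fixing or identifying arguments, and by minimizing over arguments. The study of two-element sets of minimizers below follows an idea of [20].

Every $a\in D$ is the unique minimizer of some convex unary function (cf. [12]). Indeed, since $\Gamma$ is a core, Farkas' lemma gives an instance with variable set $D$ for which the identity is optimal and no non-injective assignment is. Fix each variable other than $a$ to itself.

The convex unary functions form a rational polyhedral cone. Let $\varphi_1,\dots,\varphi_n$ generate it, and put
$$\theta_0=\sum_j\varphi_j,\qquad \sigma(a)=(\varphi_1(a),\dots,\varphi_n(a)).$$
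The points $\sigma(a)$ are distinct vertices of the polytope $\Pi=\operatorname{conv}\sigma(D)$.

Call a unary function *linear* if it is a linear combination of the $\varphi_j$. A *cell* is the set of minimizers of a combination whose coefficients are all positive. A cell is the vertex set of a face of $\Pi$, and the non-empty faces of that face also correspond to cells. Minimizing over the other arguments gives the following fact.

$(*)$ If $\Phi(\mathbf x)-\delta\theta_0(x_i)$ is convex for some $\delta>0$, then the $i$-th projection of the set of minimizers of $\Phi$ is a cell.

**Lemma 5.1** *There is an injective linear function $\psi$ such that, when $D$ is ordered by $\psi$, each $f\in\Gamma$ is submodular on every product of cells of size at most two.*

**Proof:** A cell $\{a,b\}$ is closed under the operations in the support of $\omega_0$. Convex functions with unique minimizers $a$ and $b$ show that both outcomes have probability $1/2$. So $a$ and $b$ are joined by an arc in the sense of Section 4.1.

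Consider all functions $a\mapsto f'(a,c)-f'(a,c')$, where $c\to c'$ is an arc and $f'$ is obtained from a member of $\Gamma$ by fixing all but two arguments, taken in either order. These functions are linear, and by (2) they do not decrease along arcs. Let $\psi_0$ be their sum.

If $\psi_0$ is constant on an arc, then every inequality (2) for such an $f'$ involving this arc is an equality. So any sufficiently small injective linear perturbation of $\psi_0$ has the required property. $\square$

From now on, $D$ is ordered by $\psi$.

**Lemma 5.2** *Let $f\in\Gamma$ have arity $s$, let $G_1,\dots,G_s$ be cells, and let $\ell_1,\dots,\ell_s$ be linear. Let $S$ be the set of minimizers of $f(\mathbf x)-\sum_i\ell_i(x_i)$ on $\prod_iG_i$. Then each projection $S_i$ is a cell, and $(\min S_1,\dots,\min S_s)\in S$.*

**Proof:** Let $\phi_i$ be a positive combination of the $\varphi_j$ with minimizer set $G_i$. For large $K$, the functions $K\phi_i-\ell_i$ are positive combinations too, and $S$ is the set of minimizers of $f(\mathbf x)+\sum_i(K\phi_i-\ell_i)(x_i)$ on $D^s$. So the first assertion follows from $(*)$.

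Choose $\mathbf x\in S$ minimizing $\sum_i\psi(x_i)$, and suppose that $x_j\ne\min S_j$ for some $j$. The points $(\sigma(y_1),\dots,\sigma(y_s))$, $\mathbf y\in S$, are the vertices of a polytope. This polytope has an edge from $\mathbf x$ to some $\mathbf y$ with $\psi(y_j)<\psi(x_j)$.

After a small change of the $\ell_i$, the set of minimizers is exactly $\{\mathbf x,\mathbf y\}$. By the first assertion, each $\{x_i,y_i\}$ is a cell. By Lemma 5.1, the minimized function is submodular on $\prod_i\{x_i,y_i\}$, so $\{\mathbf x,\mathbf y\}$ is a sublattice. Thus $\mathbf y\le\mathbf x$ component-wise, contradicting the choice of $\mathbf x$. $\square$

Let $p$ lie in the face of $\Pi$ spanned by a cell. Among the distributions $\lambda$ on $D$ with $\mathbb E_\lambda\sigma=p$, let $\lambda_p$ be the lexicographically largest: it puts as much mass as possible on the least element of $D$, then on the next one, and so on. These are the barycentric coordinates of $p$ in a pulling triangulation [8].

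**Lemma 5.3** *Let $f\in\Gamma$, and let $\mathbf x$ be a random tuple in a product of cells, with $\mathbb E\sigma(x_i)=p_i$. Then $\mathbb Ef(\mathbf x)$ is at least the expectation of $f$ under the quantile coupling of $\lambda_{p_1},\dots,\lambda_{p_s}$.*

**Proof:** For $\mathbf p\in\Pi^s$, let $\check f(\mathbf p)$ be the least value of $\mathbb Ef(\mathbf x)$ subject to $\mathbb E\sigma(x_i)=p_i$ for all $i$. This function is continuous.

Let $G_i$ be the cell whose face has $p_i$ in its relative interior. Every distribution with these means is supported on $\prod_iG_i$. We show by induction on $\sum_i|G_i|$ that the quantile coupling attains $\check f(\mathbf p)$. This is trivial if all the cells are singletons.

Let $b_i=\min G_i$ and $\mathbf q=(\sigma(b_1),\dots,\sigma(b_s))$. By linear programming duality, there are linear functions $\ell_i$ such that an optimal distribution is supported on the set $S$ of Lemma 5.2. Each $S_i$ is a cell inside $G_i$ whose face contains $p_i$, so $S_i=G_i$. Hence $\mathbf b\in S$, and $\check f$ is affine on the segment from $\mathbf q$ to $\mathbf p$.

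The same argument applies to every point in the relative interior of the product of these faces. So $\check f$ remains affine when the segment is prolonged beyond $\mathbf p$ to a boundary point $\mathbf p'$. Write $\mathbf p=\alpha\mathbf q+(1-\alpha)\mathbf p'$. Then
$$\check f(\mathbf p)=\alpha f(\mathbf b)+(1-\alpha)\check f(\mathbf p').$$

By lexicographic maximality, $\lambda_{p_i}$ is the mixture of the point mass at $b_i$ and $\lambda_{p'_i}$, with weights $\alpha$ and $1-\alpha$. Since $b_i$ is the least element of $G_i$, the quantile coupling for $\mathbf p$ is the same mixture of $\mathbf b$ and the quantile coupling for $\mathbf p'$. The inductive hypothesis completes the proof. $\square$

**Proof:** (of Theorem 3.5). Identify the commutative idempotent operations with the points of $D^I$, where $I$ is the set of two-element subsets of $D$. Choose finitely many generators $\Phi_j$ of the cone of convex functions on $D^I$, including all the functions $g\mapsto\theta_0(g(a,b))$.

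Among the distributions $\omega'$ with $\mathbb E_{\omega'}\Phi_j\le\mathbb E_{\omega_0}\Phi_j$ for all $j$, choose $\omega_1$ minimizing $\sum_j\mathbb E_{\omega'}\Phi_j$. If $f$ is convex, then so is $g\mapsto f(g(\mathbf x,\mathbf y))$. Hence every convex function is $\omega_1$-convex.

By linear programming duality, $\omega_1$ is supported on the minimizers of $\sum_j(1+c_j)\Phi_j$ for some $c_j\ge0$. So, by $(*)$, the values $g(a,b)$ with $g$ in the support of $\omega_1$ lie in one cell, for each pair $a,b$.

Put $p_{ab}=\mathbb E_{\omega_1}\sigma(g(a,b))$. For $u\in(0,1)$, let $g_u(a,b)$ be the $u$-quantile of $\lambda_{p_{ab}}$. Each $g_u$ is commutative and idempotent. Let $\omega$ be the distribution of $g_u$ for uniform $u$. By Lemma 5.3, each $f\in\Gamma$ satisfies
$$\mathbb E_\omega f(g(\mathbf x,\mathbf y))\le\mathbb E_{\omega_1}f(g(\mathbf x,\mathbf y))\le\tfrac12\big(f(\mathbf x)+f(\mathbf y)\big).$$
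So $\omega$ is a fractional polymorphism of $\Gamma$.

Write $D=\{a_1<\dots<a_d\}$, and let $\theta(a_j)=\theta_0(a_j)-\delta^j$ for a small rational $\delta>0$. Let $a,b$ be incompatible with respect to $\omega$. We have $p_{ab}\le(\sigma(a)+\sigma(b))/2$ component-wise.

- If the two sides differ, then $\theta_0$ has positive $\omega$-defect on $(a,b)$. So does $\theta$ when $\delta$ is small.
- If they are equal, then $\lambda_{p_{ab}}$ and the uniform distribution on $\{a,b\}$ have the same mean. They are different, since $a,b$ are incompatible, so $\lambda_{p_{ab}}$ is lexicographically larger. The defect of $\theta_0$ is zero, and that of $\theta$ is positive when $\delta$ is small.

On compatible pairs, every unary function has defect zero. Thus $\theta$ is strict. $\square$

### 5.2 A dichotomy outside a hypersurface

**Proof:** (of Theorem 3.6). Let $\mathcal A\subseteq\mathbb R^M$ consist of the tables for which there exist a subset $D'\subseteq D$, a distribution on maps $\pi:D\to D'$ satisfying (1), and a distribution $\omega$ as in Definition 3.1 on $D'$ for which all the restricted functions are strict.

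By the Tarski–Seidenberg theorem, $\mathcal A$ is semialgebraic. If $\Gamma\in\mathcal A$, then every instance has an optimal solution with values in $D'$. So VCSP($\Gamma$) is solvable in almost-linear time by Corollary 3.4.

*Claim. For every language $\Gamma$, either* VCSP($\Gamma$) *is NP-hard or $\Gamma$ lies in the closure of $\mathcal A$.*

Choose a minimal set $D'\subseteq D$ such that every instance has an optimal solution with values in $D'$. By Farkas' lemma, some distribution on maps $\pi:D\to D'$ satisfies (1).

The restriction $\Gamma'$ of $\Gamma$ to $D'$ is a core. Indeed, any map in the support of a distribution satisfying (1) for $\Gamma'$ takes optimal solutions to optimal solutions, so it is injective by minimality. In particular, every $\pi$ in our support permutes $D'$.

Summing (1) over all tuples from $D'$ shows that it is an equality on them. Consider an orbit of such tuples under the group generated by these permutations. The tuples on which $f$ is largest within the orbit form an invariant subset, so $f$ is constant on the orbit. Thus the permutations preserve every function in $\Gamma'$. Composing each $\pi$ with the inverse of its restriction, we may assume that it fixes $D'$ pointwise.

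By Theorem 3.2, either VCSP($\Gamma'$), and hence VCSP($\Gamma$), is NP-hard, or Theorem 3.5 provides $\omega$ and $\theta$ on $D'$. In the latter case, extend $\theta$ to $D$ by $\theta(a)=\mathbb E\,\theta(\pi(a))$. Replace each $f\in\Gamma$ by
$$f(\mathbf x)+\varepsilon\sum_i\theta(x_i).$$
For every $\varepsilon>0$, condition (1) still holds and the restrictions to $D'$ are strict. This proves the claim.

The set $\overline{\mathcal A}\setminus\mathcal A$ is semialgebraic of dimension less than $M$, so it lies in the zero set of a non-zero polynomial $P$ (see Section 2.8 of [3]). This polynomial has the required property. $\square$

## 6 Conclusion

We have shown that network flows solve valued constraint problems exactly on every finite lattice, and for every tractable finite-valued core, provided that incompatible values are separated by a margin. For a fixed strict language, the running time is almost linear.

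The main question left open is whether *every* tractable finite-valued language is solvable in almost-linear time. Strictness is used only in Lemma 4.2, but there it is essential. If two optimal solutions give a variable incomparable values, then no choice of chains contains both, and condition 2 of Proposition 4.3 cannot hold.

A sufficiently small perturbation of order $1/(mU)$ by the function $\theta$ introduces no new optimal solutions. Hence replacing $\eta^{-2}$ by $\log^{O(1)}(1/\eta)$ in Theorem 3.3 would answer the question in full. Sums of arbitrary submodular functions on the diamond $\mathcal M_3$ are a natural first case.
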